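# Principal Component Analysis under Algebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PCA when the top eigenvector lies in a known set $\mathcal X\subset\mathbb R^d$, such as a set of low-rank matrices or tensors. Let $H$ be the Hilbert function of $\mathcal X$. For every $\mathcal X$ and every $\ell$, we give a spectral algorithm that needs no initializer, works with matrices of size $H(\ell)$, and is as accurate as ordinary PCA in dimension $d_\ell=\ell H(\ell)^{1/\ell}$. The constants are absolute and there is no logarithmic factor. Conversely, for every $\mathcal X$, no spectral relaxation of size $e^\ell$ controls the sampling noise with fewer than $d_\ell/300-\ell$ samples. For eigenvectors given by a tensor network on an arbitrary graph, we determine the order of $d_\ell$ and prove a matching lower bound for low-degree polynomials.

## 1 Introduction

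Principal Component Analysis (PCA) in $\mathbb R^d$ needs of order $d$ samples unless the top eigenvector has some structure. For a general structure, the statistical limit is governed by metric entropy (Cai et al., 2021), but the estimators that attain it search the whole constraint set. Faster algorithms have been designed one structure at a time; see for example Ding et al. (2019) for sparse vectors, Wang et al. (2023) for unions of subspaces and Aubin et al. (2019) for generative priors.

Balasubramanian et al. (2019) proposed to assume that the eigenvector has low rank when reshaped into a matrix. They studied a rank-truncated power method started from a good initializer. They asked whether such an initializer can be computed efficiently, and conjectured a statistical-computational trade-off. They also asked for a convex relaxation and for a treatment of eigenvectors reshaped into tensors.

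These constraints are all given by polynomial equations, and in this paper we treat every such constraint at once. Let $H(\ell)$ be the number of linearly independent forms of degree $\ell$ on the constraint set $\mathcal X$, and put
$$d_\ell=\ell\,H(\ell)^{1/\ell}.$$
Our main result (Theorem 1) is that **time polynomial in $H(\ell)$ and the size of the data suffices for the accuracy of PCA in dimension $d_\ell$**. It assumes no smoothness, symmetry or incoherence of $\mathcal X$, and no way of projecting onto $\mathcal X$. Theorem 2 is a converse for spectral relaxations, again for every $\mathcal X$. Theorem 3 shows that $d_\ell$ is the low-degree threshold for tensor networks.

**Example 1 (Subspaces).** For the unit sphere of an $r$-dimensional subspace, $H(\ell)=\binom{r+\ell-1}{\ell}$ and $d_\ell\asymp r+\ell$. Here order $r$ samples are necessary, so the dependence of our bound on $H(\ell)$ cannot be improved in general.

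**Example 2 (Eigenmatrices and Tensor Trains).** Let $d=p^m$ with $m$ fixed. For $p\times p$ matrices of rank $k$, and for tensor trains of order $m\ge3$ and rank $k\le\sqrt p$,
$$d_\ell\asymp d\,\min\{1,(k^2/\ell)^{m-1}\}\qquad(\ell\le pk).$$
The structure starts to help at $\ell\asymp k^2$.

The closest earlier work is that of Derksen et al. (2024). They compress $A\otimes I$ to the span of $\{x^{\otimes\ell}:x\in\mathcal X\}$ and show that its top eigenvalue converges to the constrained optimum as $\ell\to\infty$. Extending Johnston et al. (2023), they also certify that a generic subspace of codimension $n$ misses a variety when $H(\ell)<\binom{n+\ell}{\ell}$. That result is noiseless, and the related smoothed bounds of Bhaskara et al. (2024) give an inverse-polynomial margin. PCA needs a constant margin. The plain compression does not provide one (Remark 1), and we rescale it.

For the particular case of rank-one tensors, the Kikuchi hierarchy (Wein et al., 2019; Hastings, 2020) trades time for signal strength. Its logarithmic losses were removed by Kothari and Xu (2025), Bandeira et al. (2026a) and, for $k$XOR, Schmidhuber and Hastings (2026). See also Lancien (2016) for product states. Those proofs use trace computations specific to the structure. Lyu and Xia (2023) give low-degree bounds for low-rank Gaussian mixtures. We know of no earlier guarantee of this kind for a general variety.

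**Organization:** §2 presents the model and the algorithm. §3 gives the main theorem and its converse. §4 treats tensorized eigenvectors. The longer proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb S^d$ for the symmetric $d\times d$ matrices. On $\mathbb R^d\otimes\mathbb R^{N'}$, $\mathrm{Tr}_1$ is the partial trace over the first factor, and $\mathrm{mat}(\zeta)$ is the $d\times N'$ matricization of a vector $\zeta$. The letter $C$ denotes absolute constants, and $C_m,c_m$ denote positive constants depending only on $m$.

**Definition 1.1 (Hilbert Function).** For a nonempty set $\mathcal X\subset\mathbb R^d$ of unit vectors and $\ell\ge1$, let $V_\ell=\mathrm{span}\{x^{\otimes\ell}:x\in\mathcal X\}$ and $H(\ell)=\dim V_\ell$. By duality, $H(\ell)$ is the dimension of the space of degree-$\ell$ forms restricted to $\mathcal X$.

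**Definition 1.2 (Balanced Matrix).** Let $J=\sum_{b=1}^d e_b\otimes J_b$ with $J_b\in\mathbb R^{N'\times N}$. We call $J$ *$a$-balanced* if
$$\sum_bJ_b^\top J_b\preceq I,\qquad \mathrm{Tr}_1(JJ^\top)=\sum_bJ_bJ_b^\top\preceq aI.$$
For $A\in\mathbb S^d$ we write $K_J(A)=J^\top(A\otimes I)J\in\mathbb S^N$.

## 2 Algebraically Constrained PCA

### 2.1 The Model and The Problem

We observe i.i.d. matrices $A_1,\dots,A_n$ with unknown mean $\bar A\in\mathbb S^d$. Their average is
$$A=\bar A+E.$$
The top eigenvector $\bar x$ of $\bar A$ is known to lie in $\mathcal X$. The natural estimator solves
$$\text{maximize}\quad x^\top Ax\qquad\text{subject to}\quad x\in\mathcal X,\tag{1}$$
which is intractable in general.

Our only access to $\mathcal X$ is a list $x_1,\dots,x_N\in\mathcal X$, with $N=H(\ell)$, whose $\ell$-th tensor powers form a basis of $V_\ell$. Such a list is easy to obtain when $\mathcal X$ is the normalized image of a polynomial map. One draws Gaussian parameters until the Gram matrix $(\langle x_i,x_j\rangle^\ell)$ becomes singular, and discards the last draw. This succeeds almost surely, because a nonzero polynomial vanishes only on a null set.

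### 2.2 BALE for Relaxing Problem (1)

The *BAlanced Lifted Eigenvector* method (BALE) replaces $\mathcal X$ by an $N$-dimensional subspace that contains a nonzero vector $x\otimes w$ for each $x\in\mathcal X$. The space $V_\ell$ has this property. It keeps the property under any invertible map acting on its last $\ell-1$ factors. Algorithm 1 uses this freedom to make the subspace balanced. It is a form of operator scaling (Gurvits, 2004).

> **Algorithm 1: BALANCE**
>
> **Input:** $z_1,\dots,z_N\in\mathbb R^d$ with linearly independent $\ell$-th tensor powers.
>
> 1. Let $\phi_i\in\mathbb R^{N'}$ be the coordinates of $z_i^{\otimes(\ell-1)}$ in an orthonormal basis of the span of these vectors.
> 2. Let $Q$ have columns $z_i\otimes\phi_i$. Put $a=eN^{1/\ell}$ and $\mathcal S(\Omega)=Q\big(Q^\top(I\otimes\Omega^{-1})Q\big)^{-1}Q^\top$.
> 3. From $\Omega_0=I$, iterate $\Omega_{s+1}=I+a^{-1}\mathrm{Tr}_1\mathcal S(\Omega_s)$ until $\mathrm{Tr}(\Omega_{s+1}-\Omega_s)\le1$.
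>
> **Output:** $w_i=\Omega_s^{-1/2}\phi_i$ for $i=1,\dots,N$.

> **Algorithm 2: BALE**
>
> **Input:** the data, $x_1,\dots,x_N$, and a number of rounds $T\le\log_2n$.
>
> Let $\hat x_0$ be any unit vector. For $t=0,\dots,T-1$:
>
> 1. Let $A^{(t)}$ be the average of $n_t=\lfloor2^{t-T}n\rfloor$ unused observations.
> 2. Put $L=I-(1-2^{-t})\hat x_t\hat x_t^\top$ and $(w_i)=\text{BALANCE}(Lx_1,\dots,Lx_N)$.
> 3. Let $\zeta$ maximize $\zeta^\top(A^{(t)}\otimes I)\zeta$ over unit vectors of $\mathcal L=\mathrm{span}\{x_i\otimes w_i\}$.
> 4. Let $\hat x_{t+1}$ be a top left singular vector of $\mathrm{mat}(\zeta)$.
>
> **Output:** $\hat x_T$.

In the first round $L=I$, so $\hat x_0$ plays no role. This round is a convex relaxation of (1) and produces an initializer. Each later round halves the error bound.

No tensor power is ever formed. The $\phi_i$ come from factoring the Gram matrix $(\langle z_i,z_j\rangle^{\ell-1})$, and step 3 of Algorithm 2 is an $N\times N$ eigenvalue problem. By Proposition 1 below, BALE uses $\mathrm{poly}(N,d,n)$ arithmetic operations and eigendecompositions.

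**Remark 1.** Balancing cannot be omitted. Let $\mathcal X$ consist of $e_1$ and the normalized vectors $e_1+\delta e_b$, $2\le b\le d$, so that $d_\ell=\ell d^{1/\ell}$. As $\delta\to0$, $V_\ell$ tends to the span of $e_1^{\otimes\ell}$ and the symmetrizations of $e_b\otimes e_1^{\otimes(\ell-1)}$. For a symmetric Gaussian matrix $W$, the compression of $W\otimes I$ to this span has the entries $W_{1b}/\sqrt\ell$ in its first row. Its norm is therefore at least of order $\sqrt{d/\ell}$.

## 3 Theoretical Analysis of BALE

We begin with a deterministic result on Algorithm 1. Its proof is a matrix version of the entropy argument for shadow bounds of Kruskal–Katona type.

**Proposition 1.** *Algorithm 1 stops at some $s<N$. If the columns of $J$ form an orthonormal basis of $\mathrm{span}\{z_i\otimes w_i\}$, then $J$ is $eN^{1/\ell}$-balanced. If $z\ne0$ and $z^{\otimes\ell}\in\mathrm{span}\{z_i^{\otimes\ell}\}$, then the range of $J$ contains $z\otimes w$ for some $w\ne0$.*

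*Proof.* Identify $\mathbb R^{N'}$ with the span of the $z_i^{\otimes(\ell-1)}$, so that $N'\le N$ and $Q$ has columns $z_i^{\otimes\ell}$. The last claim holds with $w=\Omega_s^{-1/2}z^{\otimes(\ell-1)}$.

For $\Omega\succ0$, the matrix $(I\otimes\Omega^{-1/2})\mathcal S(\Omega)(I\otimes\Omega^{-1/2})$ is the orthogonal projection onto the range of $(I\otimes\Omega^{-1/2})Q$. Hence $\mathcal S(\Omega)\preceq I\otimes\Omega$. Inversion reverses the positive definite order, so $\mathcal S$ is monotone. Since $\Omega_1\succeq\Omega_0$, the sequence $\Omega_s$, continued indefinitely, is increasing.

We now bound this sequence. Fix $s$, and put $\rho=\mathcal S(\Omega_s)$, $\rho'=\mathrm{Tr}_1\rho$ and $\mu=\mathrm{Tr}\,\rho$. Then $\rho\preceq I\otimes\Omega_{s+1}=I\otimes(I+\rho'/a)$. The logarithm is operator monotone, and $y\log(1+y/a)\le y\log y-y\log a+a$ for $y\ge0$. Therefore
$$\mathrm{Tr}\,\rho\log\rho\le\mathrm{Tr}\,\rho'\log(I+\rho'/a)\le\mathrm{Tr}\,\rho'\log\rho'-\mu\log a+aN'.\tag{2}$$

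The density matrix $\rho/\mu$ has rank $N$ and is supported on symmetric tensors. Let $S_j$ be the von Neumann entropy of its marginal on any $j$ factors, with $S_0=0$. Strong subadditivity (Lieb and Ruskai, 1973) states that $S(XYZ)+S(Y)\le S(XY)+S(YZ)$. It gives $S_{j+1}+S_{j-1}\le2S_j$, so $S_\ell-S_{\ell-1}\le S_\ell/\ell\le\log N^{1/\ell}$. Thus
$$\mathrm{Tr}\,\rho'\log\rho'-\mathrm{Tr}\,\rho\log\rho=\mu(S_\ell-S_{\ell-1})\le\mu(\log a-1).$$
With (2), this gives $\mu\le aN'$. That is, $\mathrm{Tr}(\Omega_{s+1}-I)\le N'$ for every $s$.

One of the first $N'$ increments therefore has trace at most 1, and the algorithm stops. At that step $\Omega_{s+1}\preceq\Omega_s+I$, which means $\mathrm{Tr}_1\mathcal S(\Omega_s)\preceq a\Omega_s$. Conjugating by $\Omega_s^{-1/2}$ gives $\mathrm{Tr}_1(JJ^\top)\preceq aI$. ∎

The statistical analysis uses two assumptions.

**Assumption 1.** The gap $\Delta\lambda=\lambda_1(\bar A)-\lambda_2(\bar A)$ is positive, and a top eigenvector $\bar x$ belongs to $\mathcal X$.

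**Assumption 2.** One of the following holds.

- **(C)** $A_i=y_iy_i^\top$ with $y_i\sim\mathcal N(0,\bar A)$. In this case we put $\tau=\|\bar A\|$.
- **(W)** $A_i=\bar A+\tau W_i$, where $W_i=(G_i+G_i^\top)/\sqrt2$ and $G_i$ has i.i.d. standard Gaussian entries.

**Remark 2.** Nothing is assumed about the other eigenvectors of $\bar A$. Case (W) covers a single observation $A=\bar A+\sigma W$ with known $\sigma$. For any $n$, take $\tau=\sigma\sqrt n$ and $A_i=A+\tau(W_i'-n^{-1}\sum_jW_j')$, with independent copies $W_i'$ of $W$.

The next lemma, proved in Appendix A, bounds the noise that survives a balanced compression.

**Lemma 1.** *Let $J$ be a fixed $a$-balanced matrix with $N$ columns, where $a\ge e$. Put $r=a\log(eN)/\log a$. Under Assumption 2, for every $u>0$, with probability at least $1-e^{-u}$,*
$$\|K_J(E)\|\le C\tau\left(\sqrt{\frac{r+u}{n}}+\frac{r+u}{n}\right).$$
*In case (W) the second term can be dropped.*

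In case (W), the noncommutative Khintchine inequality gives this bound with $a\log(eN)$ in place of $r$. The division by $\log a$ is what removes the logarithm from our result. Indeed, with $h=H(\ell)^{1/\ell}$, $a=eh$ and $N=h^\ell$,
$$r=eh\,\frac{1+\ell\log h}{1+\log h}\le e\,d_\ell.\tag{3}$$

**Theorem 1.** *Let $\mathcal X$ be any set of unit vectors, let $\ell,T\ge1$ and $u>0$, and suppose that Assumptions 1 and 2 hold. Put $\varepsilon=2^{-T}$. If $n\ge2^T$ and*
$$n\ge C_0\Big(\frac{\tau}{\Delta\lambda}\Big)^2\,\frac{d_\ell+u}{\varepsilon^2}$$
*for a sufficiently large absolute constant $C_0$, then $\sin\angle(\hat x_T,\bar x)\le\varepsilon$ with probability at least $1-e^{-u}$.*

*Proof.* Consider round $t$. Let $E_t=A^{(t)}-\bar A$ and $U=I-2\hat x_t\hat x_t^\top$, and let $J$ be an orthonormal basis of $(L\otimes I)\mathcal L$. The argument has three steps.

1. Lemma 3 in Appendix A shows that $\sin\angle(\hat x_t,\bar x)\le2^{-t}$ implies $\sin\angle(\hat x_{t+1},\bar x)\le2^{-t-1}$, provided that
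$$\max\{\|K_J(E_t)\|,\ \|K_J(UE_tU)\|,\ |\hat x_t^\top E_t\hat x_t|\}\le2^{-t}\Delta\lambda/100.\tag{4}$$

2. The quantities in (4) are the norms of the compressions of $E_t$ by $J$, $(U\otimes I)J$ and $\hat x_t$. These matrices are independent of $E_t$. The first two are $eN^{1/\ell}$-balanced by Proposition 1, and the third is $e$-balanced. By (3), Lemma 1 applies to each with $r\le ed_\ell$.

3. Put $j=T-t$ and use Lemma 1 with $u+3j$ in place of $u$. Since $n_t\ge2^{-j-1}n$,
$$\frac{r+u+3j}{n_t}\le\frac{6\cdot4^j(d_\ell+u)}{n}\le\frac{6\cdot4^{-t}}{C_0}\Big(\frac{\Delta\lambda}{\tau}\Big)^2.$$
In case (C) we also have $\Delta\lambda\le\tau$, so the square-root term dominates. For large $C_0$, (4) thus fails with probability at most $3e^{-u-3j}$. These probabilities sum to less than $e^{-u}$.

The bound $\sin\angle(\hat x_0,\bar x)\le1$ starts the induction. ∎

We next ask whether a different eigenvalue relaxation could do better.

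**Definition 3.1.** A *spectral relaxation* of $\mathcal X$ of size $N$ is a linear map $K:\mathbb S^d\to\mathbb S^N$ such that, for all $A\in\mathbb S^d$,
$$\sup_{x\in\mathcal X}x^\top Ax\le\lambda_{\max}(K(A))\le\lambda_{\max}(A).$$

The two inequalities say that $K$ relaxes (1) and is at least as tight as ordinary PCA. The map $K_J$ of the first round of BALE is an example, of size $H(\ell)$. In case (C) with $\bar A=I$, Lemma 1 gives $\|K_J(E)\|\le1/2$ with high probability once $n\ge Cd_\ell$.

**Theorem 2.** *Let $K$ be a spectral relaxation of $\mathcal X$ of size $N$. Suppose that $K(\sum_{s=1}^ng_sg_s^\top)$ is nonsingular for some $g_1,\dots,g_n\in\mathbb R^d$. Then, for every $\ell\ge1$,*
$$H(\ell)\le2N^4\binom{n+\ell-1}{\ell}.\tag{5}$$
*In particular, in case (C) with $\bar A=I$, if $N\le e^\ell$ and $n+\ell\le d_\ell/300$, then $\|K(E)\|\ge1$ for every sample.*

*Proof.* The upper inequality in Definition 3.1 shows that $K$ preserves positive semidefiniteness and that $K(I)=I$. Apply the lower inequality to $xx^\top-I$. For each $x\in\mathcal X$ it gives a unit vector $\psi_x$ with $\psi_x^\top K(I-xx^\top)\psi_x=0$. By positivity, $K(zz^\top)\psi_x=0$ for all $z\perp x$. Writing $z\circ z'=(zz'^\top+z'z^\top)/2$ and polarizing,
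$$K(z\circ z')\psi_x=0\qquad\text{for all }z,z'\perp x.\tag{6}$$

The adjoint $K^*$ sends $\psi_x\psi_x^\top$ to a density matrix supported on $x$, that is, to $xx^\top$. Linearly independent $x$ give linearly independent $xx^\top$, so $H(1)\le N^2$. Rotate so that $\mathcal X$ is supported on the first $H(1)$ coordinates.

Put $\Gamma=\sum_sg_sg_s^\top$ and $\xi_s=\langle g_s,x\rangle$. The vectors $\xi_se_b-x_bg_s$ are orthogonal to $x$. Apply (6) to two of them, with indices $b$ and $c$, and sum over $s$:
$$x_bx_cK(\Gamma)\psi_x=\sum_s\Big(x_c\xi_sK(e_b\circ g_s)+x_b\xi_sK(e_c\circ g_s)-\xi_s^2K(e_b\circ e_c)\Big)\psi_x.\tag{7}$$

Let $\mathcal F_\ell$ be the space of functions on $\mathcal X$ of the form
$$x\mapsto P_0(\xi)\psi_x+\sum_{b\le H(1)}x_bP_b(\xi)\psi_x.$$
Here $P_0$ and $P_b$ are $N\times N$ matrices of forms in $\xi\in\mathbb R^n$, of degrees $\ell$ and $\ell-1$ respectively. Since $K(\Gamma)$ is invertible, (7) shows that $x_bx_c\psi_x\in\mathcal F_2$. Hence $x_c\mathcal F_\ell\subset\mathcal F_{\ell+1}$. By induction, $f(x)\psi_x\in\mathcal F_\ell$ for every form $f$ of degree $\ell$. As $\psi_x\ne0$,
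$$H(\ell)\le\dim\mathcal F_\ell\le(H(1)+1)N^2\binom{n+\ell-1}{\ell},$$
which proves (5).

For $N\le e^\ell$, (5) gives $d_\ell\le2e^5(n+\ell)<300(n+\ell)$. So if $n+\ell\le d_\ell/300$, the matrix $K(A)=I+K(E)$ must be singular. ∎

**Remark 3.** The sizes $e^\ell$ in Theorem 2 and $H(\ell)=(d_\ell/\ell)^\ell$ in Theorem 1 differ by a logarithm in the exponent. This gap does not affect the sample exponent achievable at polynomial size. If a relaxation of size $d^c$ achieves $\|K(E)\|<1$ with $n$ samples, then (5) gives $d_\ell\le2e\,d^{4c/\ell}(n+\ell)$. So BALE at a constant level matches any polynomial-size spectral relaxation, up to an arbitrarily small power of $d$.

## 4 Tensorized Eigenvectors

Take a graph on vertices $1,\dots,m$, with a dimension $p_v$ at each vertex and a bond dimension $k_{vw}$ on each edge. Let $d=\prod_vp_v$. For a set $B$ of vertices, let $\kappa_B$ be the product of the bond dimensions of the edges leaving $B$, and put $s_B=\kappa_B\prod_{v\in B}p_v$.

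Let $\mathcal X$ be the set of unit vectors obtained by contracting cores $U_v\in\mathbb R^{p_v\times\kappa_v}$ along the edges. A single edge gives low-rank eigenmatrices, a path gives tensor trains, and a cycle gives tensor rings. Define
$$\nu_\ell=\ell\,\min_{\mathcal P}\prod_{B\in\mathcal P}\Big(1+\frac{s_B}{\ell}\Big),$$
where $\mathcal P$ runs over all partitions of the vertices.

When $p_v\ge\kappa_v$ for all $v$, we use the following prior on $\mathcal X$:
$$\bar x=\Big(\bigotimes_vU_v\Big)\Phi,\qquad\Phi=\bigotimes_{vw}\Big(k_{vw}^{-1/2}\sum_{i\le k_{vw}}e_i\otimes e_i\Big).$$
The $U_v$ are independent and uniform among matrices with orthonormal columns. Let $\mathbb E_0$ refer to $\bar A=I$. Let $\mathbb E_1$ refer to $\bar A=I+\beta\bar x\bar x^\top$, with $\bar x$ drawn from this prior and $0<\beta\le1$. In case (W) take $\tau=1$.

**Theorem 3.** *For every tensor network and every $\ell$, $d_\ell\le e^m\nu_\ell$. Suppose also that $p_v\ge\kappa_v$ for all $v$ and that $\ell\le\max_vs_v$. Then $d_\ell\ge c_m\nu_\ell$. If moreover $\beta^2(n+\ell)\le c_m\nu_\ell$, then in both cases of Assumption 2,*
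$$|\mathbb E_1f-\mathbb E_0f|^2\le\mathrm{Var}_0(f),\qquad\big(\mathbb E_1\,\bar x^\top F\bar x\big)^2\le\frac{C_m}{\nu_\ell}\,\mathbb E_0\|F\|_F^2$$
*for every real polynomial $f$ and every $d\times d$ matrix polynomial $F$ of degree at most $\ell$ in the data.*

The proof is in Appendix B. For fixed $m$, BALE at level $\ell$ succeeds once $\beta^2n$ is a large multiple of $\nu_\ell$. When $\beta^2(n+\ell)$ is a small multiple of $\nu_\ell$, no polynomial of degree $\ell$ separates the two models. Nor does any estimate of $\bar x\bar x^\top$ of that degree, normalized on pure noise, have correlation above $O(\nu_\ell^{-1/2})$.

**Remark 4.** Suppose that the graph is connected, all bond dimensions equal $k$, $p_v\ge\kappa_v$ and $\ell\le\min_vs_v$. Let $\mathrm{cut}(\mathcal P)$ count the edges between different blocks. For fixed $m$,
$$d_\ell\asymp d\,\min_{\mathcal P}\frac{k^{2\,\mathrm{cut}(\mathcal P)}}{\ell^{|\mathcal P|-1}}.$$
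This gives Example 2, and $d\min\{1,k^{2m}/\ell^{m-1}\}$ for rings. In general, the structure starts to help at $\ell\asymp k^{2\gamma}$, where $\gamma=\min_{|\mathcal P|\ge2}\mathrm{cut}(\mathcal P)/(|\mathcal P|-1)$ is the strength of the graph.

For eigenmatrices, $d_\ell\asymp p^2$ when $\ell\le k^2$, whereas $d_{pk}\asymp pk$. This is the trade-off conjectured by Balasubramanian et al. (2019), established here for spectral relaxations and low-degree polynomials.

**Remark 5.** Deep tensorization gives polynomial savings in polynomial time. Let $d=2^m$ and take tensor trains with all $p_v=2$ and rank $k$. For $k\ge2$ this class contains every sampled sinusoid. Put $s=2k^2$ and $\ell=ts$. The count (11) in Appendix B gives
$$H(\ell)\le d^{\,s\log_2(e(1+t))},\qquad d_\ell\le\ell\,d^{\,\log_2(e(1+t))/t}.$$
So for any fixed $k$, $\alpha>0$, relative gap and accuracy, $O(d^\alpha)$ samples suffice in time polynomial in $d$.

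## 5 Discussion

We have shown that the Hilbert function of the constraint set gives a trade-off between time and sample size for every algebraically constrained PCA problem. It also determines what spectral relaxations can certify.

Our lower bounds concern restricted classes of algorithms. Low-degree bounds are evidence of hardness rather than a proof of it (see Jia and Vijayaraghavan, 2026). Theorem 2 does not cover methods that use metric information about $\mathcal X$. For example, $s$-sparse vectors satisfy no equation of degree at most $s$, yet thresholding can exploit their sparsity. A common treatment of algebraic and metric structure remains open. So do non-Gaussian data, several principal components, and the bit complexity of BALE.

## Appendix A Proof of Theorem 1

It remains to prove Lemmas 1 and 3. Lemma 2 bounds a deterministic operator, and §A.2 reduces Lemma 1 to that bound.

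We use creation and annihilation operators; see Bandeira et al. (2026b) for a related approach to matrix concentration. Let $(g_\alpha)$ be i.i.d. standard Gaussian variables, and write $\|f\|_2^2=\mathbb E\|f\|^2$ for vector-valued polynomials $f$. The adjoint of $\partial_\alpha$ is $\partial_\alpha^*=g_\alpha-\partial_\alpha$, and $\partial_\alpha\partial_{\alpha'}^*=\partial_{\alpha'}^*\partial_\alpha+\delta_{\alpha\alpha'}$.

The span of the Hermite polynomials of degree $j$ is isometric to the space of symmetric $j$-tensors. On it, $\partial_\alpha^*\partial_{\alpha'}$ acts as the sum of $j$ copies of $e_\alpha e_{\alpha'}^\top$, one on each factor. In particular, for polynomials of degree at most $j$,
$$\sum_\alpha\|\partial_\alpha f\|_2^2\le j\|f\|_2^2,\qquad\Big\|\sum_\alpha\partial_\alpha^*f_\alpha\Big\|_2^2\le(j+1)\sum_\alpha\|f_\alpha\|_2^2.\tag{8}$$

### A.1 A Monogamy Inequality

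**Lemma 2.** *Let $J$ be $a$-balanced with $a\ge e$, and put $\Theta=\sum_{b,c}J_b^\top J_c\otimes e_be_c^\top\succeq0$. On $\mathbb R^N\otimes(\mathbb R^d)^{\otimes j}$, let $\Theta_i$ act as $\Theta$ on $\mathbb R^N$ and the $i$-th copy of $\mathbb R^d$. Then*
$$\Big\|\sum_{i=1}^j\Theta_i\Big\|\le\Lambda_j:=\frac{8a}{\log a}\,(\log N+j\log4).$$

The proof combines a truncation in the style of Haagerup and Musat (2007) with the idea of measuring the factors one at a time (Brandão and Harrow, 2013). It ends with the Chernoff argument of Ahlswede and Winter (2002).

*Proof.* For $g\sim\mathcal N(0,I_d)$, put $J(g)=\sum_bg_bJ_b$ and $Y(g)=J(g)^\top J(g)$. Let $Z(g)=\min(Y(g),4a)$, defined by functional calculus. We first show that
$$\Theta\preceq2\,\mathbb E[Z(g)\otimes gg^\top].\tag{9}$$

Take $\psi=\sum_b\psi_b\otimes e_b$, and put $\psi(g)=\sum_bg_b\psi_b$ and $f=J(g)\psi(g)$. Then $f$ is quadratic, and
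$$\psi^\top\Theta\psi=\|\mathbb Ef\|^2\le\|f\|_2^2=\mathbb E\,\psi(g)^\top Y\psi(g).$$
We have $J(g)^\top f=\sum_b\partial_b^*(J_b^\top f)+\sum_bJ_b^\top\partial_bf$. By (8) and the two inequalities of Definition 1.2,
$$\mathbb E\,\psi(g)^\top Y^2\psi(g)=\|J(g)^\top f\|_2^2\le(\sqrt{3a}+\sqrt2)^2\|f\|_2^2\le7a\|f\|_2^2.$$
Since $\min(y,4a)\ge y-y^2/(16a)$, we get $\mathbb E\,\psi(g)^\top Z\psi(g)\ge\frac12\|f\|_2^2$. This proves (9).

Now let $\Psi$ be a unit vector in $\mathbb R^N\otimes(\mathbb R^d)^{\otimes j}$. Contract it with independent standard Gaussian vectors to get $\Psi(g_1,\dots,g_j)\in\mathbb R^N$. The function $\|\Psi(g_1,\dots,g_j)\|^2$ has mean one. Let $\tilde{\mathbb E}$ be expectation under the Gaussian law reweighted by this function. By (9),
$$\Psi^\top\sum_i\Theta_i\Psi\le2\,\tilde{\mathbb E}\,\Big\|\sum_iZ(g_i)\Big\|.$$

Under the new law, given $g_1,\dots,g_{i-1}$, the vector $g_i$ has density $g^\top\omega g$ with respect to the Gaussian law, for some $\omega\succeq0$ of trace one. Its second moment matrix is $I+2\omega\preceq3I$. Hence the conditional mean of $Z(g_i)\preceq Y(g_i)$ is at most $3I$.

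Put $\theta=\log(4a)/(4a)$. By convexity, $e^{\theta z}\le1+z$ on $[0,4a]$. The conditional mean of $e^{\theta Z(g_i)}$ is therefore at most $4I$. Applying the Golden–Thompson inequality $\mathrm{Tr}\,e^{X+X'}\le\mathrm{Tr}\,e^Xe^{X'}$ once for each $i$ gives
$$\tilde{\mathbb E}\,\mathrm{Tr}\exp\Big(\theta\sum_iZ(g_i)\Big)\le N4^j.$$
By Jensen's inequality, $\tilde{\mathbb E}\|\sum_iZ(g_i)\|\le\theta^{-1}(\log N+j\log4)$. ∎

### A.2 Proof of Lemma 1

By scaling, assume $\tau=1$. We start with case (C). The matrix $(\bar A^{1/2}\otimes I)J$ is again $a$-balanced, because $\sum_{b,c}\bar A_{bc}J_bJ_c^\top\preceq\sum_bJ_bJ_b^\top$. Replacing $J$ by this matrix, we may assume $\bar A=I$.

Let $G$ be the $n\times d$ data matrix and put $X=(G\otimes I)J$. Then
$$S:=nK_J(E)=X^\top X-nJ^\top J.$$

*The expectation.* On $\mathbb R^N$-valued polynomials in $G$, multiplication by $X$ equals $R_-+R_+$, where
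$$R_-f=\sum_{s,b}e_s\otimes J_b\partial_{sb}f,\qquad R_+f=\sum_{s,b}e_s\otimes J_b\partial_{sb}^*f.$$
The commutation relation gives
$$R_-^*R_-=\sum_{s,b,c}J_b^\top J_c\,\partial_{sb}^*\partial_{sc},\qquad R_+^*R_+=nJ^\top J+D,\qquad D=\sum_{s,b,c}J_b^\top J_c\,\partial_{sc}^*\partial_{sb}.$$

These three operators preserve Hermite degree. In degree $j$, the operator $R_-^*R_-$ is a restriction of $\sum_{i\le j}\Theta_i$, tensored with the identity on the sample indices. Its norm is at most $\Lambda_j$.

Similarly, $D$ is a restriction of a sum of $j$ copies of $\sum_{b,c}J_b^\top J_c\otimes e_ce_b^\top$. Each copy is symmetric and has norm at most one, since
$$\Big|\sum_{b,c}\langle J_b\psi_c,J_c\psi_b\rangle\Big|\le\sum_{b,c}\|J_b\psi_c\|^2\le\|\psi\|^2.$$

On polynomials of degree at most $j$ we therefore have $\|R_-\|^2\le\Lambda_j$, $\|D\|\le j$ and $\|R_+\|^2\le n+j$. For two such polynomials $f$ and $f'$, expanding $\mathbb E\langle Xf',Xf\rangle$ gives
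$$|\mathbb E\langle f',Sf\rangle|\le\chi\|f'\|_2\|f\|_2,\qquad\chi=\Lambda_j+j+2\sqrt{\Lambda_j(n+j)}.$$
Taking $f'=Sf$, we obtain $\|Sf\|_2\le\chi\|f\|_2$ whenever $\deg f\le j-2$.

Let $q=\lceil\log(eN)\rceil$ and $j=2q$. Apply the last bound $q$ times, starting from each constant function $e_i$. This gives $\mathbb E\,\mathrm{Tr}\,S^{2q}\le N\chi^{2q}$, so $\mathbb E\|S\|\le\sqrt e\,\chi$. Both $\Lambda_j$ and $j$ are at most $Cr$. Hence
$$\mathbb E\|K_J(E)\|\le C\big(\sqrt{r/n}+r/n\big).\tag{10}$$

*The tail.* Define
$$\varphi(G)=\sup_{\|\psi\|=1}\Big|\sqrt{1+\|X\psi\|^2/n}-\sqrt{1+\|J\psi\|^2}\Big|.$$
This function is $n^{-1/2}$-Lipschitz in Frobenius norm, and
$$\max(2\varphi,\varphi^2)\le\|K_J(E)\|\le\varphi^2+3\varphi.$$
By (10), $\mathbb E\varphi\le C\sqrt{r/n}$. Gaussian concentration gives $\varphi\le\mathbb E\varphi+\sqrt{2u/n}$ with probability at least $1-e^{-u}$. This proves case (C).

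*Case (W).* As $n\to\infty$, $\sqrt n(G^\top G/n-I)$ converges in law to $W_1$. By (10) and Fatou's lemma, $\mathbb E\|K_J(W_1)\|\le C\sqrt r$. The function $\|K_J(W_1)\|$ is $\sqrt2$-Lipschitz in $G_1$, and $E$ has the law of $W_1/\sqrt n$. Gaussian concentration finishes the proof. ∎

### A.3 The Error Analysis of One Round

**Lemma 3.** *Let $\epsilon=2^{-t}$. If $\sin\angle(\hat x_t,\bar x)\le\epsilon$ and (4) holds, then $\sin\angle(\hat x_{t+1},\bar x)\le\epsilon/2$.*

*Proof.* Put $\eta=\hat x_t^\top E_t\hat x_t$ and
$$E'=\tfrac12(1+\epsilon^{-1})E_t+\tfrac12(1-\epsilon^{-1})UE_tU.$$
In the decomposition $\mathbb R\hat x_t\oplus\hat x_t^\perp$, the matrix $E'$ is $E_t$ with its off-diagonal blocks divided by $\epsilon$, and $L=\mathrm{diag}(\epsilon,I)$. Hence
$$E_t-\eta I=L(E'-\eta I)L.$$
By (4), $\|K_J(E'-\eta I)\|\le\Delta\lambda/50$. The range of $J$ is $(L\otimes I)\mathcal L$, so every unit vector $\zeta'\in\mathcal L$ satisfies
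$$|\zeta'^\top(E_t\otimes I)\zeta'-\eta|\le\frac{\Delta\lambda}{50}\|(L\otimes I)\zeta'\|^2.$$

By Proposition 1 with $z=L\bar x$, the space $\mathcal L$ contains a unit vector $\bar\zeta=\bar x\otimes\bar w$. It satisfies $\|(L\otimes I)\bar\zeta\|^2=\|L\bar x\|^2\le2\epsilon^2$. Let $\delta$ be the distance from the maximizer $\zeta$ to $\bar x\otimes\mathbb R^{N'}$. Since $\|L\|\le1$, we have $\|(L\otimes I)\zeta\|^2\le4\epsilon^2+2\delta^2$.

The eigen-gap and the optimality of $\zeta$ give
$$\Delta\lambda\,\delta^2\le\zeta^\top(E_t\otimes I)\zeta-\bar\zeta^\top(E_t\otimes I)\bar\zeta\le\frac{\Delta\lambda}{50}(6\epsilon^2+2\delta^2).$$
Thus $\delta^2\le\epsilon^2/8$.

The matrix $\rho=\mathrm{mat}(\zeta)\mathrm{mat}(\zeta)^\top$ has trace one, and $\bar x^\top\rho\bar x=1-\delta^2\ge7/8$. Its top eigenvalue is therefore at least $7/8$, and
$$\tfrac78\sin^2\angle(\hat x_{t+1},\bar x)\le\mathrm{Tr}\,\rho(I-\bar x\bar x^\top)=\delta^2\le\epsilon^2/8.\qquad∎$$

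## Appendix B Proof of Theorem 3

### B.1 The Upper Bound on the Hilbert Function

Fix a partition $\mathcal P$ and contract the cores inside each block. This writes $x$ as a multilinear function of one tensor with $s_B$ entries for each $B\in\mathcal P$. A form of degree $\ell$ in $x$ has degree $\ell$ in each of these tensors. Hence
$$H(\ell)\le\prod_{B\in\mathcal P}\binom{s_B+\ell-1}{\ell}\le\prod_{B\in\mathcal P}\big(e(1+s_B/\ell)\big)^\ell.\tag{11}$$
It follows that $d_\ell\le e^m\nu_\ell$.

### B.2 The Overlap of Two Random Networks

**Lemma 4.** *Suppose that $p_v\ge\kappa_v$ for all $v$ and $\ell\le\max_vs_v$. Let $R=\langle x,x'\rangle$ for independent draws from the prior. Then $\mathbb ER^{2j}\le(C_mj/\nu_\ell)^j$ for $1\le j\le2\ell$.*

We use the following theorem of Latała (2006). Let $\mathcal T$ be a multilinear form in at most $m$ independent standard Gaussian vectors. For $q\ge2$,
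$$\|\mathcal T\|_{L^q}\le C_m\sum_{\mathcal P}q^{|\mathcal P|/2}\|\mathcal T\|_{\mathcal P}.$$
The sum is over partitions of the arguments. The norm $\|\mathcal T\|_{\mathcal P}$ is the supremum of $\langle\mathcal T,\bigotimes_{B\in\mathcal P}M_B\rangle$ over tensors $M_B$ of unit Frobenius norm.

*Proof.* We have $R=\Phi^\top(\bigotimes_vM_v)\Phi$ with $M_v=U_v^\top U_v'$. The $M_v$ are independent, and each has the law of a $\kappa_v\times\kappa_v$ corner of a Haar orthogonal matrix of size $p_v$. Equivalently, $R$ is $\prod_{vw}k_{vw}^{-1}$ times the contraction of the $M_v$ along the graph, now with bond dimensions $k_{vw}^2$.

Suppose that we insert one tensor $M_B$ for each block of a partition $\mathcal P$. Contracting an edge inside a block increases the Frobenius norm by a factor of at most $k_{vw}$. By Cauchy–Schwarz, the remaining contraction is at most the product of the Frobenius norms. Only the factors $k_{vw}^{-1}$ of edges between blocks survive, and each such edge leaves two blocks. Therefore
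$$\Big(\Phi^\top\Big(\bigotimes_{B\in\mathcal P}M_B\Big)\Phi\Big)^2\le\prod_{B\in\mathcal P}\frac{\|M_B\|_F^2}{\kappa_B}.\tag{12}$$

Next we compare Haar and Gaussian matrices, following Marcus and Pisier (1981). A $p\times p$ standard Gaussian matrix factors as $G=O|G|$, with $O$ Haar and independent of $|G|=(G^\top G)^{1/2}$. By symmetry, $\mathbb E|G|=\alpha I$ for a scalar $\alpha$. Since $\mathbb E\,\mathrm{Tr}|G|^2=p^2$ and $\mathbb E\,\mathrm{Tr}|G|^4\le3p^3$, Hölder's inequality gives $\alpha\ge\sqrt{p/3}$. As $\mathbb E[G\mid O]=\alpha O$, Jensen's inequality shows that replacing $M_v$ by $\sqrt{3/p_v}$ times a standard Gaussian matrix can only increase $\mathbb ER^{2j}$.

Make this replacement at every $v$ in the nonempty set $\mathcal I=\{v:s_v\ge\ell\}$. Condition on the other $M_v$, which satisfy $\|M_v\|_F^2\le\kappa_v$. Latała's theorem and (12) give
$$(\mathbb ER^{2j})^{1/j}\le C_m\max_{\mathcal P'}\prod_{B\in\mathcal P'}\frac{j}{s_B},$$
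where $\mathcal P'$ runs over partitions of $\mathcal I$.

For $v\in B$ we have $\kappa_v\le\kappa_B\prod_{w\in B\setminus\{v\}}\kappa_w$. Since $\kappa_w\le p_w$, this gives $s_B\ge s_v$. Hence $\ell/s_B\le2/(1+s_B/\ell)$ for $B\in\mathcal P'$. Also $1\le2/(1+s_v/\ell)$ for $v\notin\mathcal I$. Complete $\mathcal P'$ to a partition $\mathcal P$ of all vertices by adding singletons. As $j\le2\ell$ and $\mathcal P'$ is nonempty,
$$\prod_{B\in\mathcal P'}\frac j{s_B}\le4^m\,\frac j\ell\prod_{B\in\mathcal P}\Big(1+\frac{s_B}\ell\Big)^{-1}\le\frac{4^mj}{\nu_\ell}.\qquad∎$$

### B.3 The Lower Bounds

The matrix $\mathbb E(xx^\top)^{\otimes\ell}$ has trace one and rank at most $H(\ell)$. Its squared Frobenius norm, which equals $\mathbb ER^{2\ell}$, is thus at least $1/H(\ell)$. Lemma 4 with $j=\ell$ gives $d_\ell\ge\nu_\ell/C_m$.

Let $\Xi_x$ be the polynomial of degree at most $\ell$ such that $\mathbb E_1[f\mid\bar x=x]=\mathbb E_0[\Xi_xf]$ for all $f$ of degree at most $\ell$. The variables are the entries of the $y_i$ in case (C) and of the $A_i$ in case (W). The standard Hermite expansions (Bandeira et al., 2020; Kunisky et al., 2019) give
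$$\mathbb E_0[\Xi_x\Xi_{x'}]=\sum_{j\le\ell/2}\binom{n/2+j-1}{j}(\beta R)^{2j}\quad\text{in case (C)},$$
$$\mathbb E_0[\Xi_x\Xi_{x'}]=\sum_{j\le\ell}\frac{(n/2)^j}{j!}(\beta R)^{2j}\quad\text{in case (W)}.$$
Both sums are at most $\sum_{j\le\ell}(n+\ell)^j(\beta R)^{2j}/j!$.

Put $\delta=eC_m\beta^2(n+\ell)/\nu_\ell$, with $C_m$ from Lemma 4. Choose $c_m$ so that $\delta\le1/2$. Cauchy–Schwarz, Lemma 4 and $j^j\le e^jj!$ give
$$|\mathbb E_1f-\mathbb E_0f|^2\le\mathrm{Var}_0(f)\,\big(\mathbb E_{x,x'}\mathbb E_0[\Xi_x\Xi_{x'}]-1\big)\le\mathrm{Var}_0(f)\sum_{j\ge1}\delta^j\le\mathrm{Var}_0(f).$$

Finally, $\mathbb E_1\,\bar x^\top F\bar x=\mathbb E_0\langle F,\mathbb E_x[\Xi_x\,xx^\top]\rangle$. The same argument, with $j+1\le2\ell$, gives
$$(\mathbb E_1\,\bar x^\top F\bar x)^2\le\mathbb E_0\|F\|_F^2\sum_{j\le\ell}\frac{(n+\ell)^j\beta^{2j}}{j!}\,\mathbb ER^{2j+2}\le\mathbb E_0\|F\|_F^2\,\frac{eC_m}{\nu_\ell}\sum_{j\ge0}(j+1)\delta^j.$$
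The last sum is at most 4, which completes the proof of Theorem 3. ∎
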